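\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\newcommand{\err}{\mathtt{err}}
\newcommand{\POP}{\mathrm{POP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}

\title{Strategic Classification at Dusk:\\ The Price of Opacity for the Best Opaque Jury}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
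Ghalme et al.\ showed that a firm can lose accuracy by hiding a strategy-robust classifier from users who learn it from examples. They asked for the optimal policy of a firm that wishes to stay opaque. We answer this question asymptotically for linear classifiers on a $d$-dimensional Gaussian population, with rational users who see $m$ labeled examples and can afford to move a distance $t$. When $t\to\infty$ and $t=d^{o(1)}$, secrecy works almost perfectly for $m\ll d/t^2$. For $m\gg d/t^2$, the smallest error of any opaque policy is $\frac1\pi\arccos\min\{1,\sqrt{2\ln_+(m/d)}/t\}+o(1)$, whereas a transparent firm makes no errors. In particular, over a wide range of sample sizes no opaque policy beats a coin flip. The lower bound holds even if the firm knows the ground truth and the users' response, randomizes its classifier, and publishes $o(d)$ bits about it.
\end{abstract}

\section{Introduction}

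People who are subject to a classifier have reason to adapt to it. \emph{Strategic classification} \cite{BS,HMPW} studies how to remain accurate when they do. Take a bank that scores loan applicants linearly, and applicants who will pay to move their features a distance of up to $t$. If the score is public, the bank has a simple remedy: it raises the bar by $t$. The qualified applicants can then just afford approval, and the others cannot.

Banks often keep their scores secret, but applicants still see who was approved. Ghalme, Nair, Eilat, Talgam-Cohen and Rosenfeld \cite{dark} modeled this by giving users $m$ examples labeled by the hidden classifier. They showed that the resulting loss of accuracy, the \emph{price of opacity}, can be large. Their main example is a Gaussian population whose spread is small compared with $t$.

Both sides in that example are na\"ive. The firm deploys the classifier that it would have used under transparency, and users treat their estimate of it as exact. One might therefore hope that the price disappears when the firm plans for opacity and users allow for their own uncertainty. The Discussion of \cite{dark} raises both issues: it proposes Bayesian users as future work, and leaves the optimal opaque policy as an open direction. How much accuracy can the best opaque policy recover? We find that for many sample sizes it recovers none.

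{\bf Our Results.}
We consider a standard Gaussian population in $\R^d$, split by a random hyperplane. The firm knows the hyperplane and commits to any randomized rule for choosing a linear classifier. Users maximize expected utility given their examples. Transparency achieves zero error. We determine the limit of the optimal opaque error as $t\to\infty$ with $t=d^{o(1)}$ (Thm.~\ref{thm:main}):
\begin{center}
\begin{tabular}{lc}
\hline
Number of examples seen by users & Optimal opaque error\\
\hline
$m\ll d/t^2$ & $0$\\
$d/t^2\ll m\le d\,e^{o(t^2)}$ & $1/2$\\
$m=d\,e^{\lambda^2t^2/2}$ with $0<\lambda<1$ & $\arccos(\lambda)/\pi$\\
$m\ge d\,e^{t^2/2}$ & $0$\\
\hline
\end{tabular}
\end{center}
For instance, if $t=\sqrt{2\ln d}$, the limit is $1/2$ at $m=d$ and $1/4$ at $m=d^{3/2}$, and it returns to $0$ only at $m=d^{2-o(1)}$. By comparison, any $m\gg d$ suffices for users to learn the classifier with vanishing error in the usual sense.

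The main part of this result is a lower bound against \emph{every} policy (Thm.~\ref{thm:lower}). It needs only approximately rational users, and it survives any announcement of $o(d)$ bits. The firm faces a dilemma. If many examples are approved, every user can game the classifier by moving along their average. If few are approved, qualified users cannot tell that they are the ones who should invest. The matching policy (Thm.~\ref{thm:upper}) keeps the true direction and raises the bar by about $\sqrt{2\ln(m/d)}$ instead of $t$.

{\bf More Related Work.}
The closest result is the Gaussian analysis in \cite[Sec.~3.3]{dark}, which treats the na\"ive firm in one dimension. Bechavod et al.\ \cite{BPWZ} also let users learn from peers, with real-valued scores and improvement as the goal. Cohen et al.\ \cite{Cohen} study Bayesian users, whose expected-utility objective we adopt. They optimize what to disclose about a fixed classifier, given an exogenous prior. In \cite{JMH,AWZ} users receive a noisy copy of the rule, and in \cite{HR} they respond to the worst case in a published set of rules. Randomized classifiers are studied in \cite{BG,GG}; the latter includes experiments in which users accumulate observations. Wang et al.\ \cite{WHJS} compare opaque and transparent equilibria in a hiring model. Shao et al.\ \cite{SXY} give mistake bounds for an online learner that withholds its current classifier, and Gaikwad \cite{Gai} studies how abstention affects model extraction. To our knowledge, no earlier work determines the optimal error when the users' information is a random sample labeled by the classifier being optimized, or shows that all policies can then fail.

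Our proofs borrow several tools. Compressing a vector by random projections is standard in one-way communication and hashing \cite{KNR,Cha}. Lem.~\ref{lem:code} is a sphere-covering bound in the spirit of Shannon \cite{Sha}. Lem.~\ref{lem:gauss} is an instance of Sudakov's principle that typical projections are Gaussian \cite{Sud}. Log-concavity has been used to prove concentration of overlaps in, e.g., \cite{ST,BPS}; Lem.~\ref{lem:conc} is a version that allows hard constraints and $m\gg d$.

\section{Preliminaries and Our Learning Setup}

{\bf Classification.}
Users $x\in\R^d$ are drawn from $D=\mathcal N(0,I_d)$. The ground truth is $h_w(x)=\sign\ip wx$, where $w$ is uniform on the unit sphere and $\sign 0=1$. A linear classifier is $f(x)=\sign(\ip vx-\theta)$ with $\|v\|=1$ and $\theta\in\R$. We write $\varphi$ and $\Phi$ for the standard normal density and CDF, $\bar\Phi=1-\Phi$, $\Phi_\sigma(s)=\Phi(s/\sigma)$, and $\ln_+=\max\{\ln,0\}$.

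{\bf Strategic Classification.}
Following \cite{HMPW}, we call the firm \emph{Jury} and the user \emph{Contestant}. Moving from $x$ to $u$ costs $c(x,u)=2\|u-x\|/t$. Contestant's payoff $f(u)-c(x,u)$ equals $2U-1$, where
\[
U=\mathbf 1\{f(u)=1\}-\|u-x\|/t .
\]
We call $U$ her utility. A move longer than $t$ is always worse than staying put. After rescaling, large $t$ is the small-variance regime of \cite[Sec.~3.3]{dark}. We will always have $t\ll\sqrt d$, so moves are short compared with the feature vector itself.

{\bf Rational Users in the Dark.}
A \emph{policy} is a randomized map from $w$ to a linear classifier $f$ and an announcement from a fixed finite set. The policy is \emph{opaque} if there is no announcement. Jury commits to a policy, which Contestant knows. She does not observe $w$ or $f$. She observes her features $x$, the announcement, and a sample
\[
T=\big((x_i,y_i)\big)_{i=1}^m,\qquad y_i=f(x_i).
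\]
Here $x,x_1,\dots,x_m$ are drawn from $D$, independently of each other, of $w$, and of Jury's choices. A \emph{strategy} maps her observations and private coins to a point $\Delta$ with $\|\Delta-x\|\le t$. Its \emph{regret} is the supremum of $\E U$ over all strategies minus its own $\E U$. A \emph{best response} is a strategy with regret zero. Jury's error is
\[
\err=\pr\{f(\Delta)\ne h_w(x)\},
\]
taken over all of the randomness. It is the same whether users share one sample or each draw their own.

\section{The Best Opaque Jury}

\subsection{Optimal Price of Opacity and Related Definitions}

A transparent Jury has zero error with $f^\star(x)=\sign(\ip wx-t)$. All of an opaque Jury's error is therefore due to opacity.

\begin{definition}[Optimal Price of Opacity]
$\POP^\star=\POP^\star(d,t,m)$ is the infimum of $\err$ over all opaque policies and best responses to them.
\end{definition}

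The \emph{optimistic} Jury of \cite{dark} deploys $f^\star$ and hides it, which is one such policy. Our Jury has no estimation error and optimizes against Contestant's response, like the all-powerful Jury of \cite[Sec.~5]{dark}, but he does not see which points she sampled. Some assumption on Contestant is necessary for a lower bound, since $f=h_w$ is perfect against users who never move.

All limits are along sequences of instances with $t\to\infty$.

\subsection{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose $t=d^{o(1)}$.\\
(a) If $mt^2/d\to0$, then $\POP^\star\to0$.\\
(b) If $mt^2/d\to\infty$ and $\sqrt{2\ln_+(m/d)}/t\to\lambda\in[0,\infty]$, then
\[
\POP^\star\to\frac1\pi\arccos\min\{\lambda,1\}.
\]
\end{theorem}

Part (b) combines the next two theorems. Both hold for every best response, so tie-breaking plays no role. All proofs are in App.~\ref{app}.

\begin{theorem}\label{thm:lower}
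Fix $\lambda\in(0,1)$. Suppose $d\ge t^8$, $mt^2/d\to\infty$ and $m\le d\,e^{\lambda^2t^2/2}$. For all policies with $e^{o(d)}$ possible announcements, and all strategies with regret $o(1)$,
\[
\err\ge\frac1\pi\arccos\lambda-o(1).
\]
\end{theorem}

{\bf Why Every Policy Fails.}
Let $z$ be the mean of the accepted examples. Then $\ip vz\ge\theta$, so when $\theta$ is large, a move slightly longer than $z$ gets almost any user accepted. If $\|z\|$ is noticeably below $t$, this move is profitable. A user might still prefer a cheaper gamble, and Jury might design his policy to tempt her. We show that she can test any gamble on a few held-out examples at negligible loss. Hence almost everyone is accepted in this case.

Jury must therefore label the sample so that $\|z\|$ is about $t$ or more. There are only about $(1-\lambda^2)^{-d/2}$ such labelings, which limits what the sample says about $w$.

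This does not yet bound the error, since $f$ itself depends on $w$ and could sort users after they move. But a user who pays for a long move will pay slightly more to avoid a narrow rejection. Her outcome can thus be computed from her move and a rough, $o(d)$-bit description of $f$. The whole game then amounts to choosing among $(1-\lambda^2)^{-d/2}e^{o(d)}$ prediction rules that do not depend on $w$. A list of this size cannot predict $h_w$ with error much below $\arccos(\lambda)/\pi$.

{\bf An Optimal Policy.}
Let $R\in[0,1]$ be independent of $w$, with density proportional to $s^{d-1}e^{-ds^2/4}$. The opaque policy $P_\tau$ deploys
\[
f(x)=\sign(\ip wx-\tau/R).
\]
Since $\E(1-R)=O(1/d)$, the threshold is essentially $\tau$. The randomization serves only to make Contestant's posterior log-concave.

\begin{theorem}\label{thm:upper}
Fix $\lambda\in(0,1)$. Suppose $t=d^{o(1)}$ and $m\,e^{-\lambda^2t^2/2}/d\to\infty$. There is $\tau\in[\lambda t,t]$ such that, against all strategies with regret $o(1/t)$, the policy $P_\tau$ has
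\[
\err=\frac1\pi\arccos\frac\tau t+o(1)\le\frac1\pi\arccos\lambda+o(1).
\]
\end{theorem}

The threshold controls both what users learn and how far they must move. If their estimate has correlation $r$ with $w$, the longest affordable move raises their score by about $rt$. Jury picks $\tau$ so that this gain just matches the bar. The users who invest, and are accepted, are then those who look qualified according to their own estimate.

\subsection{Price of Opacity for Two Simple Policies}\label{sec:simple}

We compare the optimum with ignoring strategic behavior, and with the optimistic Jury. Neither statement needs Contestant to be rational.

\begin{proposition}\label{prop:secret}
If $d\ge t^8$ and $mt^2/d\to0$, the opaque policy $f=h_w$ has $\err\to0$ against all strategies.
\end{proposition}

\begin{proposition}\label{prop:optimist}
Fix $\lambda\in(0,1)$. If $d\ge t^8$ and $m\le d\,e^{\lambda^2t^2/2}$, the opaque policy $f=f^\star$ has $\err\to1/2$ against all strategies.
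\end{proposition}

{\bf Discussion.}
In the setting of Thm.~\ref{thm:main}(b) with $\lambda<1$, the most that any policy can gain over the optimistic Jury is therefore $\frac12-\frac1\pi\arccos\lambda=\frac1\pi\arcsin\lambda$. When $d/t^2\ll m\le d\,e^{o(t^2)}$, it gains nothing.

\section{Discussion}

In our setting the price of opacity is not a consequence of the firm's optimism or of the users' na\"ivet\'e. A firm does well if users know very little or nearly everything, and no choice of linear classifier protects it in between. Secrecy fails well before users have the $d$ examples needed to learn the classifier, and a short explanation does not repair it.

Our results are asymptotic. We have not determined the error in the window $m=\Theta(d/t^2)$, or for small fixed $t$. The restriction to linear classifiers also matters: an unrestricted rule could accept only a null set of points, and then the sample would reveal nothing. It would be interesting to know whether a natural nonlinear class escapes the lower bound, and what changes when users observe their peers' features after manipulation.

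\appendix
\section{Missing Proofs}\label{app}

A statement holds \emph{w.h.p.\ on} an event if the probability that the event occurs and the statement fails tends to zero. We take $t$ to be sufficiently large throughout.

\subsection{Proof of Theorem \ref{thm:lower}}

Let $a=\Delta-x$ be Contestant's move, $M=\ip v\Delta-\theta$ her margin, and $Y=\sign M$ her outcome. No deviation from her strategy gains more than $o(1)$ in expected utility. This includes deviations that use moves longer than $t$, since those are dominated by staying put.

Let $K$ be the number of accepted examples and $z$ their mean (zero if $K=0$). Put $q=\bar\Phi(\theta)$ and $\kappa(\theta)=\varphi(\theta)/q$. Given $f$, we have $K\sim\mathrm{Bin}(m,q)$. Given also the labels, the accepted examples are independent. Along $v$, each is at least $\theta$, with mean $\kappa(\theta)$ and variance at most $1$. Orthogonally to $v$, each is an independent standard Gaussian. The function $\kappa$ is increasing, and $\max\{\theta,0\}<\kappa(\theta)\le\max\{\theta,0\}+1$.

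Fix $\lambda<\beta<\beta'<1$, and $\delta>0$ with $\beta(1-\delta)>\lambda$. By assumption $d/(t^2\min\{m,d\})\to0$, so we can choose $\omega\to\infty$ slowly enough that
\[
q_0:=\frac{\omega d}{t^2\min\{m,d\}}\le\frac12\bar\Phi(\omega^2).
\]
Then $q_0\ge\omega/t^2$, $q_0m\ge\omega d/t^2\to\infty$, and $\omega=o(t)$. Put $\eta=1/\omega$. Define the following events, all determined by $T$:
\[
\cL=\{K\ge q_0m\},\qquad
\cB=\{t^5\le K<q_0m\},\qquad
\cG=\cB\cap\{\|z\|\le(1-\delta)t\}.
\]
When $m\le d$ we instead set $\cB=\cG=\emptyset$. Let $\cS$ be the complement of $\cL\cup\cG$. The letters $\cL,\cG,\cS$ stand for lenient, gameable and strict.

By Chebyshev's inequality, $q\ge q_0/2\ge t^{-2}$ w.h.p.\ on $\cL$, and $q\le2q_0$ w.h.p.\ on $\cL^c$. Also, $\ip vx$ is standard normal and independent of $(f,T)$. Hence
\begin{align}
&\theta\le2\sqrt{\ln t} &&\text{w.h.p.\ on }\cL,\label{eq:low}\\
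&\theta\ge\omega^2\ \text{ and }\ |\ip vx|\le\omega\le\eta\theta &&\text{w.h.p.\ on }\cL^c.\label{eq:high}
\end{align}

\begin{lemma}\label{lem:lenient}
W.h.p.\ on $\cL$, $Y=1$.
\end{lemma}
\begin{proof}
For $K\ge1$ we have $\E[\|z\|^2\mid f,K]\le\kappa(\theta)^2+d/K$ and $\Var(\ip vz\mid f,K)\le1/K$. On $\cL$ we have $K\ge\omega d/t^2$. Together with \eqref{eq:low}, this shows that $\|z\|/t$ and $\ip vz-\kappa(\theta)$ tend to zero in probability on $\cL$.

Fix $\Lambda>1$. Consider the deviation that moves to $x+\Lambda z$ whenever $\cL$ holds and $\Lambda\|z\|\le t$. Given $(f,T)$, this move succeeds with probability $\Phi(\Lambda\ip vz-\theta)$. The deviation thus collects expected utility at least $\pr(\cL)\Phi(c_\Lambda)-o(1)$ on $\cL$, where $c_\Lambda=\inf_\theta(\Lambda\kappa(\theta)-\theta)$. The original strategy collects at most $\pr(\cL,Y=1)$. So $\pr(\cL,Y=-1)\le\bar\Phi(c_\Lambda)+o(1)$. For every $s>0$ we have $c_\Lambda\ge\min\{s,(\Lambda-1)\kappa(-s)\}$, and hence $c_\Lambda\to\infty$ as $\Lambda\to\infty$.
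\end{proof}

\begin{lemma}[No narrow rejections]\label{lem:narrow}
W.h.p.\ on $\cL^c$, either $M\ge0$ or $M<-4\eta\theta$.
\end{lemma}
\begin{proof}
On $\cL^c$, deviate to the move $(1+8\eta)a$. This adds at most $8\eta$ to the cost term of $U$. If \eqref{eq:high} holds and $M\ge-4\eta\theta$, then $\ip va=M+\theta-\ip vx\ge(1-5\eta)\theta\ge\theta/2$. The new margin is then at least $M+4\eta\theta\ge0$. So accepted users stay accepted, and narrowly rejected users become accepted. The gain is at least $\pr(\cL^c,\,-4\eta\theta\le M<0)-8\eta-o(1)$, and it is at most $o(1)$.
\end{proof}

\begin{lemma}[Gambles can be tested]\label{lem:test}
W.h.p.\ on $\cG$, $Y=1$.
\end{lemma}
\begin{proof}
We may assume $m>d$, so $q_0=\omega/t^2$. Let $J=\lceil t^2/\omega^2\rceil$, and note that $Jq_0\to0$.

\textbf{Step 1 (with extra examples).} Suppose Contestant also receives the mean $z^\circ$ of $J$ fresh accepted examples. Let $b=a-(1-2\eta)z$, and define
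\[
\psi(x,T,z^\circ)=
\begin{cases}
x+(1+\eta)z&\text{if $T\in\cG$ and $\ip{z^\circ}b<0$,}\\
\Delta&\text{otherwise.}
\end{cases}
\]
We suppress the announcement and her coins from the notation. W.h.p.\ on $\cG$, we have \eqref{eq:high}, the conclusion of Lem.~\ref{lem:narrow}, and, by Markov's inequality, $\theta\le\ip vz\le\theta+\eta\theta/2$. In that case
\begin{align*}
Y=1&\ \Longrightarrow\ \ip vb\ge(1-\eta)\theta-(1-2\eta)(1+\eta/2)\theta\ge\eta\theta/2\ge\omega/2,\\
Y=-1&\ \Longrightarrow\ \ip vb\le(1-3\eta)\theta-(1-2\eta)\theta\le-\omega .
\end{align*}
Now $\ip{z^\circ}b$ equals $\ip{z^\circ}v\ip vb$ plus a centered Gaussian of standard deviation at most $2t/\sqrt J\le2\omega$. Since $\ip{z^\circ}v\ge\theta\ge\omega^2$, we get $\sign\ip{z^\circ}b=Y$ w.h.p.\ on $\cG$.

So, w.h.p.\ on $\cG$, the rule $\psi$ changes exactly the moves that would have been rejected, and these had utility at most $0$. By \eqref{eq:high}, the point $x+(1+\eta)z$ is accepted. Its utility is at least $1-(1+\eta)(1-\delta)\ge\delta/2$. Since $\psi=\Delta$ outside $\cG\subseteq\cB$,
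\begin{equation}\label{eq:gain}
\E[U(\psi(x,T,z^\circ))\mathbf 1_\cB]\ge\E[U(\Delta)\mathbf 1_\cB]+\tfrac\delta2\,\pr(\cG,Y=-1)-o(1).
\end{equation}

\textbf{Step 2 (without extra examples).} Consider the following deviation, used when $T\in\cB$. Choose $J$ of the accepted examples uniformly at random, and let $z'$ be their mean. Overwrite them by fresh draws from $D$ labeled $-1$, and call the resulting sample $T'$. Move to $\psi(x,T',z')$. We claim that
\begin{equation}\label{eq:same}
\E[U(\psi(x,T',z'))\mathbf 1\{T\in\cB\}]=\E[U(\psi(x,T,z^\circ))\mathbf 1\{T\in\cB\}]+o(1).
\end{equation}
Together with \eqref{eq:gain} and the bound on regret, this proves the lemma.

Condition on $f$ and the announcement; our estimates are uniform in both. If $mq<t^5/2$ or $q>2q_0$, then $\cB$ has probability $o(1)$ by Chebyshev's inequality, and \eqref{eq:same} holds. Otherwise, all $J$ fresh points are truly rejected by $f$ with probability at least $1-Jq=1-o(1)$. We may thus draw them from $D$ conditioned on rejection. After this change, the law of $(T',z')$ given $K=k$ is exactly the law of $(T,z^\circ)$ given $K=k-J$.

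Let $p_k=\pr(K=k)$ and $H(k)=\E[U(\psi(x,T,z^\circ))\mid K=k]\in[-1,1]$. Up to $o(1)$, the two expectations in \eqref{eq:same} are $\sum p_kH(k-J)$ and $\sum p_kH(k)$, both over $t^5\le k<q_0m$. Shifting the index, they differ by at most
\[
\sum_k|p_{k+J}-p_k|+2J\max_kp_k\le4J\max_kp_k=O\big(J/\sqrt{mq}\big)=O(t^{-1/2}).
\]
The first inequality uses the unimodality of the binomial distribution.
\end{proof}

\begin{lemma}[Few strict labelings]\label{lem:count}
Let $N_0$ be the number of labelings of $x_1,\dots,x_m$ that give a sample in $\cS$. Then $\E N_0\le(1-\beta^2)^{-d/2}e^{o(d)}$.
\end{lemma}
\begin{proof}
If $m\le d$, such a labeling has fewer than $q_0m=o(m)$ positive labels, so $N_0\le e^{o(d)}$. Let $m>d$. At most $(m+1)^{t^5}$ labelings have $K<t^5$. This is $e^{o(d)}$, since $\ln m\le\ln d+t^2$ and $d\ge t^8$. Every other labeling in $\cS$ has $\|z\|>t':=(1-\delta)t$.

For a fixed set of $k\ge1$ indices, $k$ times the squared norm of the mean of those points is $\chi^2_d$, and $\E e^{\beta^2\chi_d^2/2}=(1-\beta^2)^{-d/2}$. By Markov's inequality, the expected number of labelings with $\|z\|>t'$ is at most
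\[
(1-\beta^2)^{-d/2}\sum_k\binom mk e^{-k(\beta t')^2/2}
\le(1-\beta^2)^{-d/2}\exp\big(m\,e^{-(\beta t')^2/2}\big).
\]
The last exponent is $o(d)$ because $\beta(1-\delta)>\lambda$.
\end{proof}

Let $\vol$ be the uniform probability measure on the sphere. A cap of angular radius $\alpha\le\pi/2$ has measure at most $(\sin\alpha)^{d-1}$. We use the rearrangement inequality of Baernstein and Taylor \cite{BT}: for a bounded nondecreasing function $k$, the integral $\int_A\int_Bk(\ip wx)\,d\vol(x)\,d\vol(w)$ does not decrease when $A$ and $B$ are replaced by concentric caps $A^*,B^*$ of the same measures.

\begin{lemma}\label{lem:code}
For all measurable $g_1,\dots,g_N:\R^d\to\{\pm1\}$ and all $\alpha\in(0,\pi/2]$,
\[
\E_w\min_j\pr_x\{g_j(x)\ne h_w(x)\}\ge\frac\alpha\pi-N(\sin\alpha)^{d-1}.
\]
\end{lemma}
\begin{proof}
Partition the sphere according to the minimizing index. Let $A$ be a cell and $g$ its function. The function $I_A(x)=\int_Ah_w(x)\,d\vol(w)$ is odd on $x\neq 0$ and depends only on $x/\|x\|$. Let $B$ be the subset of the sphere where $I_A>0$. Then
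\[
\int_A\Big(\frac12-\pr_x\{g\ne h_w\}\Big)d\vol
=\frac12\E[g\,I_A]\le\frac12\E|I_A|=\int_BI_A\,d\vol\le\int_{B^*}I_{A^*}\,d\vol\le\frac12\E|I_{A^*}|.
\]
Let $e$ be the center of the caps. If $\ip ex\ge0$, reflection in $x^\perp$ maps $\{w\in A^*:\ip wx<0\}$ into $A^*$, so $I_{A^*}(x)\ge0$. Hence
\[
\frac12\E|I_{A^*}|=\frac12\E[h_eI_{A^*}]=\int_{A^*}\Big(\frac12-\frac{\angle(w,e)}\pi\Big)d\vol
\le\vol(A)\Big(\frac12-\frac\alpha\pi\Big)+(\sin\alpha)^{d-1}.
\]
Summing over the cells completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $n=\lceil t^2\rceil$, and draw $G_1,\dots,G_n$ from $D$ independently of everything else. Put
\[
\hat v=\frac{\sqrt{\pi/2}}n\sum_{j=1}^n\sign(\ip{G_j}v)\,G_j .
\]
This is an unbiased estimate of $v$, and $\E\ip{\hat v-v}a^2\le\pi t^2/(2n)\le2$. So $|\ip{\hat v-v}a|\le\omega-1$ w.h.p. Let $\hat\theta$ be $\lfloor\theta\rfloor$ clipped to $[0,\lceil2t\rceil]$, and let $\hat M=\ip{\hat v}a-\hat\theta$. Regarding $a$ as a function of $x$, define
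\[
g(x)=\begin{cases}1&\text{if }T\notin\cS,\\ \sign(\hat M+2\omega)&\text{if }T\in\cS.\end{cases}
\]

We claim that $g(x)=Y$ w.h.p. Outside $\cS$, this is Lems.~\ref{lem:lenient} and \ref{lem:test}. On $\cS$ we may assume \eqref{eq:high}. If $\theta>2t$, then $Y=g(x)=-1$, because $\|a\|\le t$ and $\omega=o(t)$. If $\theta\le2t$, then $|\hat M-M|\le2\omega$. By Lem.~\ref{lem:narrow}, either $M\ge0$ or $M<-4\omega$, and in both cases $g(x)=Y$.

Now condition on $x_1,\dots,x_m$, on $G_1,\dots,G_n$, and on Contestant's coins. These are independent of $(w,x)$. The function $g$ is either constant, or determined by a labeling in $\cS$, the announcement, $n$ signs, and $\hat\theta$. It therefore belongs to a list of $N\le1+N_0e^{o(d)}$ functions. The list does not depend on $w$, and the choice from the list does not depend on $x$. Lem.~\ref{lem:code} with $\alpha=\arccos\beta'$, followed by Lem.~\ref{lem:count}, gives
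\[
\err\ge\frac{\arccos\beta'}\pi-(1-\beta^2)^{-d/2}(1-\beta'^2)^{(d-1)/2}e^{o(d)}-o(1)=\frac{\arccos\beta'}\pi-o(1).
\]
Since $\beta'>\lambda$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $V=Rw$. Its law $\nu$ has density proportional to $e^{-d\|V\|^2/4}$ on the unit ball, and $P_\tau$ deploys $f_V(x)=\sign(\ip Vx-\tau)$. The density of $R$ has logarithmic derivative at least $d/2-1$, which gives $\E(1-R)=O(1/d)$.

The posterior of $V$ given any set of examples is $\nu$ restricted to a convex set. The Brascamp--Lieb inequality \cite{BL} implies that, under any density proportional to $e^{-d\|V\|^2/4+\ip bV}$ on a convex set, every $L$-Lipschitz function $g$ satisfies
\begin{equation}\label{eq:BL}
\Var g(V)\le2L^2/d .
\end{equation}
We need one standard consequence. Let $Q$ be $\nu$ conditioned on a convex set, and let $A$ be an event with $Q(A)>0$. Then
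\begin{equation}\label{eq:shift}
\big\|\E_Q[V\mid A]-\E_QV\big\|^2\le\frac4d\ln\frac1{Q(A)} .
\end{equation}
Indeed, \eqref{eq:BL} bounds the Hessian of $b\mapsto\ln\E_Qe^{\ip bV}$, so $\E_Qe^{\ip b{V-\E_QV}}\le e^{\|b\|^2/d}$. Restrict this expectation to $A$, apply Jensen's inequality, and take $b=\frac d2(\E_Q[V\mid A]-\E_QV)$.

Let $\tau\in[2,t]$; the estimates below are uniform in $\tau$ and $m$. Define
\[
\mu=\E[V\mid T],\qquad\rho=\|\mu\|,\qquad F=\sqrt{1+\rho^2},
\]
and define $r=r(\tau)\in[0,1)$ by $\sqrt{1+r^2}=\E F$.

\begin{lemma}\label{lem:learn}
The function $r$ is continuous, and $\E(1-\rho^2)\le\dfrac{2d}{m\varphi(\tau)}+O(t^2/d)$.
\end{lemma}
\begin{proof}
We have $\E F=\sup\E\ip{e(T)}{(1,V)}$, where $e$ ranges over measurable maps into the unit ball of $\R^{d+1}$. The integrands are uniformly bounded, and the law of $(V,T)$ is continuous in $\tau$ in total variation. So $r$ is continuous.

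Let $\hat V=\frac1{m\varphi(\tau)}\sum_{i:y_i=1}x_i$ and $\theta=\tau/R$. Given $V$, the mean of $\hat V$ is $w\,\varphi(\theta)/\varphi(\tau)$. This is within $\min\{1,4t^2(1-R)\}$ of $V$. The trace of the conditional covariance of $\hat V$ is at most
\[
\frac{d\,\bar\Phi(\theta)+\theta\varphi(\theta)}{m\varphi(\tau)^2}\le\frac{2d}{m\varphi(\tau)}.
\]
Finally, $\E(1-\rho^2)=\E(1-R^2)+\E\|V-\mu\|^2$, and $\E\|V-\mu\|^2\le\E\|V-\hat V\|^2$.
\end{proof}

\begin{lemma}\label{lem:conc}
$\E|\rho^2-r^2|\le d^{-1/20}$.
\end{lemma}
\begin{proof}
Since $|\rho^2-r^2|\le3|F-\E F|$, it suffices to show that $\E|F-\E F|\le d^{-1/16+o(1)}$. Write $\varphi=\varphi(\tau)$. If $m\varphi>d^{9/8}$, this follows from Lem.~\ref{lem:learn}. So assume $m\varphi\le d^{9/8}$. In particular, $\ln(m+1)\le d^{o(1)}$.

We first note that for $V,V'$ in the unit ball,
\begin{equation}\label{eq:lip}
\pr_x\{f_V(x)\ne f_{V'}(x)\}\le(1+\tau)\varphi\,\|V-V'\|.
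\end{equation}
To see this, let $V_s=V+s(V'-V)$ and $\theta_s=\tau/\|V_s\|\ge\tau$. The density of $\ip{V_s}x$ at $\tau$ is $\theta_s\varphi(\theta_s)/\tau$. Given $\ip{V_s}x=\tau$, the mean of $|\ip{V'-V}x|$ is at most $(1+\theta_s)\|V'-V\|$. By Rice's formula, the probability that the affine function $s\mapsto\ip{V_s}x$ crosses $\tau$ on $[0,1]$ is the integral over $s$ of this density times this conditional mean. Since $\theta(1+\theta)\varphi(\theta)$ decreases for $\theta\ge2$, we obtain \eqref{eq:lip}.

\textbf{Step 1 (the effect of one example).} Let $T^-,\mu^-,F^-$ refer to the first $m-1$ examples. Let $\ell=-\ln\pr(y_m\mid T^-,x_m)$. By \eqref{eq:shift}, $\|\mu-\mu^-\|^2\le4\ell/d$. The variable $P=\pr(y_m=1\mid T^-,x_m)$ has mean at most $\bar\Phi(\tau)\le\varphi$. For $j\in\{1,3/2\}$, the function $s\ln^j(1/s)$ increases on $(0,\varphi]$, so $P\ln^j(1/P)\le(P+\varphi)\ln^j(1/\varphi)$. Also $(1-P)\ln^j\frac1{1-P}=O(P)$. Thus $\E\ell^j=O(\varphi t^{2j})$, and
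\begin{equation}\label{eq:moments}
\E\|\mu-\mu^-\|^2=O(\varphi t^2/d),\qquad\E\|\mu-\mu^-\|^3=O(\varphi t^3/d^{3/2}).
\end{equation}
The function $\sqrt{1+\|\cdot\|^2}$ has gradient and Hessian of norm at most $1$. Let $e$ be its gradient at $\mu^-$. Then
\[
|F-F^-|\le\|\mu-\mu^-\|,\qquad|F-F^-|\le|\ip e{\mu-\mu^-}|+\|\mu-\mu^-\|^2 .
\]
Fix $T^-$. View $\chi=\sign\ip e{\mu-\mu^-}$ as a function of the last example, and put $\Psi(V)=\E_x\,\chi(x,f_V(x))$. By \eqref{eq:lip}, $\Psi$ is $O(t\varphi)$-Lipschitz. By Cauchy--Schwarz and \eqref{eq:BL},
\[
\E\big[|\ip e{\mu-\mu^-}|\,\big|\,T^-\big]=\E\big[\chi\,\ip e{V-\mu^-}\,\big|\,T^-\big]
=\Cov\big(\Psi(V),\ip eV\,\big|\,T^-\big)=O(t\varphi/d).
\]
With \eqref{eq:moments} this gives $\E|F-F^-|=O(\varphi t^2/d)$, and hence
\[
\E(F-F^-)^2\le\big(\E|F-F^-|\cdot\E|F-F^-|^3\big)^{1/2}=O(\varphi t^{5/2}d^{-5/4}).
\]
The Efron--Stein inequality \cite[Thm.~3.1]{BLM} bounds the variance of a function $F$ of independent variables by $\sum_i\E(F-F_i)^2$, where $F_i$ is any function not depending on the $i$th variable. The examples are iid given $V$, so
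\[
\E\Var(F\mid V)\le m\,\E(F-F^-)^2\le d^{-1/8+o(1)}.
\]

\textbf{Step 2 (the effect of $V$).} By rotation invariance, $\E[F\mid V]$ is a function $\bar F(R)$ of $R$ alone. Let $R'$ be an independent copy of $R$. Let $\mathbf y,\mathbf y'$ be the labelings of the same points $x_1,\dots,x_m$ by $f_{Rw}$ and $f_{R'w}$, and let $\mu',F'$ correspond to $\mathbf y'$. By \eqref{eq:lip}, the expected Hamming distance between $\mathbf y$ and $\mathbf y'$ is $O(mt\varphi/d)=O(td^{1/8})$. So the distance is at most $k=\lceil d^{1/4}\rceil$, except with probability $O(td^{-1/8})$.

Given the points, let $Z(\mathbf y)$ be the $\nu$-measure of the set of vectors that produce $\mathbf y$. This is also the conditional probability of $\mathbf y$. Let $Z_k(\mathbf y)$ be the sum of $Z$ over the Hamming ball of radius $k$ around $\mathbf y$. The conditional mean of $Z_k(\mathbf y)/Z(\mathbf y)$ is at most $\sum_{\mathbf y}Z_k(\mathbf y)\le(m+1)^k$. Except with probability $2/d$, this ratio is therefore at most $d(m+1)^k$ for both $\mathbf y$ and $\mathbf y'$.

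Outside these exceptional events, consider the convex set cut out by the labels on which $\mathbf y$ and $\mathbf y'$ agree. It contains the supports of both posteriors up to null sets, and its measure is at most $\min\{Z_k(\mathbf y),Z_k(\mathbf y')\}$. Applying \eqref{eq:shift} twice,
\[
\|\mu-\mu'\|\le2\sqrt{\tfrac4d\ln\big(d(m+1)^k\big)}\le d^{-3/8+o(1)}.
\]
As $F$ is bounded, $\E|\bar F(R)-\E F|\le\E|F-F'|\le d^{-1/8+o(1)}$. Combining this with Step~1 completes the proof.
\end{proof}

Let $\sigma=\sqrt{1-r^2}$ and $\epsilon=t^{-2}$. For a point $u$, let $p(u)=\pr\{f_V(u)=1\mid T\}$ and $s(u)=\ip\mu u-\tau$.

\begin{lemma}\label{lem:gauss}
W.h.p., all $u$ with $\|u-x\|\le t$ satisfy
\[
\Phi_\sigma(s(u)-2\epsilon)-\epsilon\le p(u)\le\Phi_\sigma(s(u)+2\epsilon)+\epsilon .
\]
\end{lemma}
\begin{proof}
Let $W=\mu-V$, so $p(u)=\pr\{\ip Wu\le s(u)\mid T\}$. We have $\E[\|W\|^2\mid T]=\E[R^2\mid T]-\rho^2$, and $\Var(\|W\|\mid T)\le2/d$ by \eqref{eq:BL}. With Lem.~\ref{lem:conc}, this gives $\E\big|\|W\|-\sigma\big|=O(d^{-1/40})$.

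For an integer $j$, let $g_j$ equal $1$ on $(-\infty,j\epsilon]$, equal $0$ on $[(j+1)\epsilon,\infty)$, and be linear in between. Put $X_j(u)=\E[g_j(\ip Wu)\mid T]$. By \eqref{eq:BL}, $X_j$ is Lipschitz with constant $L=\sqrt{2/d}/\epsilon$. Thus $|X_j(u)-X_j(x)|\le tL$ whenever $\|u-x\|\le t$, and the Gaussian Poincar\'e inequality gives $\Var(X_j(x)\mid T)\le L^2$. For an independent standard normal $\gamma$, we have $\E[X_j(x)\mid T]=\E[g_j(\|W\|\gamma)\mid T]$. Combining these facts,
\[
\E\sup_{\|u-x\|\le t}\big|X_j(u)-\E g_j(\sigma\gamma)\big|\le(t+1)L+O(d^{-1/40}/\epsilon).
\]
Since $t=d^{o(1)}$, Markov's inequality and a union bound show that, w.h.p., this supremum is at most $\epsilon$ for all $|j|\le4t^3$. Also w.h.p.\ $|\ip\mu x|\le t$, so that $|s(u)|\le3t$ for all relevant $u$. If $j\epsilon\le s(u)<(j+1)\epsilon$, then $X_{j-1}(u)\le p(u)\le X_{j+1}(u)$. The lemma follows from $\Phi_\sigma(j\epsilon)\le\E g_j(\sigma\gamma)\le\Phi_\sigma((j+1)\epsilon)$.
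\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $r\in[0,1)$, define Contestant's effective reach
\[
\bar t(r)=\max_{s\ge0}\big\{rt\,\Phi_{\sqrt{1-r^2}}(s)-s\big\}.
\]
This function is continuous, and $rt-2\sqrt t\le\bar t(r)\le rt$, where the lower bound comes from $s=\sqrt t$. At $\tau=\lambda t$ we have $m\varphi(\tau)/d\to\infty$, so $r(\tau)\to1$ by Lem.~\ref{lem:learn}, and $\bar t(r(\tau))>\tau$. At $\tau=t$ we have $\bar t(r(\tau))\le\tau$. By continuity, we can choose $\tau\in[\lambda t,t]$ with
\[
\bar t(r(\tau))=\tau .
\]
For this choice, $r\ge\lambda$ and $r=\tau/t+o(1)$.

Let $\xi=\ip\mu x$, and let $\bar U(u)=p(u)-\|u-x\|/t$ be Contestant's conditional expected utility. W.h.p.\ the following all hold: the conclusion of Lem.~\ref{lem:gauss}; $|\xi|\le\sqrt t$; $|\rho-r|=o(1/t)$, by Lem.~\ref{lem:conc}; and $\bar U(\Delta)\ge\sup_u\bar U(u)-o(1/t)$, by the bound on regret. Assume them, and fix $\zeta>0$. Note that $\rho\|u-x\|\ge s(u)+\tau-\xi$, with equality for moves in the direction of $\mu$.

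\textbf{Case a ($s(\Delta)>-\sqrt t$):} Here $\|\Delta-x\|/t\ge(\tau-2\sqrt t)/(\rho t)=1-o(1)$. Since $\bar U(x)\ge0$, we must have $p(\Delta)=1-o(1)$. Lem.~\ref{lem:gauss} then forces $s(\Delta)+2\epsilon>0$, and so
\[
-o(1)\le\rho t\,\bar U(\Delta)\le\rho t\,\Phi_\sigma(s(\Delta)+2\epsilon)+t\epsilon-s(\Delta)-\tau+\xi\le\bar t(r)-\tau+\xi+o(1).
\]
Thus $\xi>-\zeta$.

\textbf{Case b ($s(\Delta)\le-\sqrt t$):} Here Lem.~\ref{lem:gauss} gives $\bar U(\Delta)\le p(\Delta)=o(1/t)$. Suppose $\xi\ge\zeta$. Let $s^*$ attain the maximum in $\bar t(r)$, and let $u$ be obtained by moving from $x$ in the direction of $\mu$ until $s(u)=s^*+2\epsilon$. Since $s^*+\tau=rt\,\Phi_\sigma(s^*)\le rt$, we have $\rho\|u-x\|\le rt+2\epsilon-\zeta\le\rho t$. So Lem.~\ref{lem:gauss} applies to $u$, and gives
\[
\rho t\,\bar U(u)\ge\bar t(r)-\tau+\xi-o(1)\ge\zeta-o(1).
\]
This contradicts the near-optimality of $\Delta$. Thus $\xi<\zeta$.

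Contestant is accepted with conditional probability $1-o(1)$ in Case~a, and $o(1)$ in Case~b. Given $T$, $\xi$ is normal with standard deviation $\rho\ge\lambda-o(1)$. Letting $\zeta\to0$, we conclude that $f_V(\Delta)=\sign\ip\mu x$ w.h.p. Hence $\err=\E\angle(\mu,w)/\pi+o(1)$. Given $T$, the variable $\ip V\mu/\rho=R\cos\angle(\mu,w)$ has mean $\rho$ and variance at most $2/d$. So $\cos\angle(\mu,w)-\tau/t\to0$ in probability, which proves the theorem.
\end{proof}

\subsection{Proofs of the Propositions in Section \ref{sec:simple} and of Theorem \ref{thm:main}}

\begin{proof}[Proof of Proposition \ref{prop:secret}]
The policy $f=h_w$ is $P_0$, so \eqref{eq:BL} and \eqref{eq:shift} apply. The prior $\nu$ has mean zero, and the labels have entropy at most $m\ln2$ given the points. Hence \eqref{eq:shift} gives $\E\|\mu\|^2\le4m\ln2/d$. Given $T$, the move $a=\Delta-x$ is independent of $V$. Therefore $\E\ip Va^2\le t^2(\E\|\mu\|^2+2/d)\to0$. Since $\ip Vx$ converges in law to a standard normal, $\ip V{x+a}$ has the same sign as $\ip Vx$ w.h.p.
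\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:optimist}]
We have $\E K\le d\,e^{-(1-\lambda^2)t^2/2}$, so $K\le d/t^3$ w.h.p. The number of labelings with this few positive labels is at most $\exp(O(t^2)\,d/t^3)=e^{o(d)}$. Fix $x$, the sample points, and Contestant's coins. Each such labeling determines a move $a$ with $\|a\|\le t$, and a fixed such move has $\ip wa\ge t/2$ with probability at most $(\sqrt3/2)^{d-1}$. By a union bound, the actual move has $\ip wa<t/2$ w.h.p. Also $\ip wx<t/2$ w.h.p. So Contestant is rejected w.h.p., and $\err\to1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) is Prop.~\ref{prop:secret}. In part (b), the lower bound is trivial for $\lambda\ge1$. For $\lambda<1$ it follows from Thm.~\ref{thm:lower} with parameters decreasing to $\lambda$. For $\lambda>0$, the upper bound follows from Thm.~\ref{thm:upper} with parameters increasing to $\min\{\lambda,1\}$. For $\lambda=0$, any policy that ignores $w$ has error exactly $1/2$.
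\end{proof}

\end{document}
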